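# A Short Proof of Efficient Self-Calibration in Quantum Error Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The detection events produced by quantum error correction can also be used to recalibrate drifting controls. Gong and Hu proved that the detection rate is locally strongly convex under coherent, dissipative and leakage errors. They deduced that a two-point stochastic method reaches excess rate $\varepsilon$ in $O(\varepsilon^{-2})$ epochs, tracks slow drift, and does not slow down as a low-density parity-check (LDPC) code grows. Here we give a short, self-contained proof of these results. Every detector-flip probability is exactly the squared length of a vector of amplitudes that vanishes at calibration. The Hessian is therefore a Gram matrix for all three error types at once, and no channel has to be expanded to second order. The convergence guarantees then follow from one identity for random signs and one telescoping sum, with constants at least as good as the original ones.

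## I. Introduction

A long fault-tolerant computation outlasts the calibration of its gates, so the controls must be corrected while error correction is running. Kelly *et al.* [2] did this by feeding detection events back to independent groups of parameters. Sivak *et al.* [3] used the same signal to train a reinforcement-learning controller with masked gradients.

Gong and Hu [1] supplied the theory. They proved local convexity of the detection rate and derived three guarantees for simultaneous perturbation stochastic approximation (SPSA) [4]. Later work builds on these results [5], and we know of no other proof of them. The convexity proof treats three error models in turn. For each, it expands the Pauli eigenvalues of the channel to second order, Fourier transforms them, and estimates cross-gate terms in the Hessian. The convergence proofs use four pairs of estimator lemmas. How much of this calculation is needed?

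Here we show that most of it can be dropped. Working with error amplitudes turns calibration, up to fourth-order terms, into a least-squares problem with zero residual. Its curvature is then determined by first derivatives. In the optimization part, the plain and locality-aware algorithms are instances of one estimator, whose mean and second moment can be read off from an orthonormal expansion.

The tools are standard, and our contribution is the reduction to them. The formula for twirled error rates in terms of Kraus operators appears in Ref. [6, Lemma 3]. The Gram form of a zero-residual Hessian underlies the Gauss–Newton method [7]. Related quadratic forms have been derived for gate fidelity [8] and for detector response to coherent errors [9]. The telescoping argument, also used in Ref. [1], is due to Zinkevich [10]; see Ref. [11] for two-point feedback.

## II. Detection-rate geometry and calibration guarantees

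Let $\theta\in\mathbb R^d$ be the control vector, $\theta^*$ its calibrated value, and $x=\theta-\theta^*$ the drift. If detector $k$ fires with probability $DR_k$, the objective is

$$
C(\theta)=\frac1{N_D}\sum_{k=1}^{N_D}DR_k(\theta).
$$

Theorems 1–4 below are the theorems with the same numbers in Ref. [1], under the precise hypotheses of that paper's Appendices A–C. Our Appendices A and B contain the complete proofs. Appendix C examines two of the hypotheses and is not needed for those proofs.

### A. Local convexity from error amplitudes

Gate $i$ has its own block $x_i$ of drift coordinates. It acts on a computational space of dimension $n_i$, possibly together with leaked levels. Its error channel has finitely many Kraus operators $E_{i\alpha}(x_i)$. These are three times continuously differentiable and are multiples of the identity at $x_i=0$. This covers coherent errors, general completely positive trace-preserving (CPTP) errors, and leakage or atom loss.

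The channel is twirled by Pauli operators, which act as the identity on leaked levels. Readout is block diagonal between the computational and leaked spaces. Gate $i$ can flip detector $k$ in two ways:

- through a Pauli error in a set $\mathcal F_{ki}$ that does not contain the identity;
- through a leaked output, registered by a readout operator $0\preceq O_{ki}\preceq I$.

Let $q_{ki}(x_i)$ be the sum of the two probabilities. Independent flips combine by parity, so

$$
DR_k=\frac12\Big[1-\prod_i(1-2q_{ki})\Big]. \tag{1}
$$

Since $C\ge0$ and $C(\theta^*)=0$, the Hessian $H=\nabla^2C(\theta^*)$ is positive semidefinite without any calculation. To identify it, let $E^{CC}$ and $E^{LC}$ be the blocks of $E$ that map the computational space to the computational and leaked spaces. Define the *amplitude vector*

$$
a_{ki}(x_i)=\Big(\big(n_i^{-1}\operatorname{Tr}(PE^{CC}_{i\alpha})\big)_{P\in\mathcal F_{ki}},\ \ n_i^{-1/2}O_{ki}^{1/2}E^{LC}_{i\alpha}\Big)_\alpha, \tag{2}
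$$

where a matrix stands for the list of its entries. Stack the real and imaginary parts of all the $a_{ki}/\sqrt{N_D}$ into one vector $a(x)$, and let $J$ be its Jacobian at $x=0$. A subspace is called *gauge* if $C$ is invariant under translations along it.

**Theorem 1 (Local convexity).**

*(a) The Hessian is $H=2J^\top J\succeq0$, with one diagonal block per gate. A direction has zero curvature exactly when it changes no amplitude to first order.*

*(b) Let $W=(\ker H)^\perp$ be the detector-visible space, and let $2\mu$ be the least eigenvalue of $H$ on $W$. Then $C$ is strongly convex along $W$ on every ball $\|x\|\le R$ on which $\|\nabla^2C-H\|<2\mu$. If $\nabla^2C$ is $L$-Lipschitz, any $R<2\mu/L$ works. If $\ker H$ is gauge, then $C$ is strongly convex on the quotient ball, with unique minimizer $\theta^*$.*

*(c) Suppose $H$ depends real-analytically on $\theta^*$ in a connected open set $\Theta$. Draw $\theta^*$ from any density on $\Theta$, for example by an arbitrarily small Gaussian perturbation. With probability one, every block of $H$ has the largest rank it attains on $\Theta$. In particular, let $Z$ be gauge throughout $\Theta$, and let all other degeneracies be accidental, meaning that $\ker H=Z$ somewhere in $\Theta$. Then $\ker H=Z$ with probability one, and (b) gives strong convexity on the quotient by $Z$.*

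For a coherent error with first-order generators $G_j$, the derivatives in Eq. (2) are $-\mathrm i\operatorname{Tr}(PG_j)/n_i$. Up to a phase these are the coupling vectors of Ref. [1]. The other Kraus operators and the $LC$ blocks give its dissipative and leakage terms. Its nondegeneracy hypothesis is that each block is nonsingular somewhere in $\Theta$, in which case (c) gives $H\succ0$ almost surely.

### B. Recovery from a one-time control drift

As in Ref. [1], the optimization results concern detector rates truncated at second order. We describe the time-dependent setting once, since it contains the stationary one. The loss in cycle $r$ is

$$
C_{r,0}+(\theta-\theta_r^*)^\top\Omega_r(\theta-\theta_r^*),\qquad 0\preceq\Omega_r\preceq\omega I,
$$

with the drift fixed in advance. Averaging over the $m$ cycles of epoch $t$ gives the loss $C_t$ and the detector rates $DR_{t,k}$.

The iterates lie in a compact convex set $Q$, chosen so that all probes stay in the trusted region. We assume $\|\theta-\theta_r^*\|\le R$ on $Q$. Hence $Q$ has diameter $D\le2R$, and each $C_t$ is convex with

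$$
\|\nabla C_t\|\le2\omega R\quad\text{on }Q. \tag{3}
$$

A query returns, for each detector, an average $\widehat{DR}_k$ of $m$ bits, with expectation $DR_{t,k}$ at the queried point. Given the past and the chosen probes, all these bits are independent. Remark 1 in Appendix B allows correlations.

> **Algorithm 1: Projected SPSA with groups and masks**
>
> **Input:** a point $\theta_1\in Q$, a step size $\eta$, a probe radius $\lambda$, and a partition of the coordinates into groups. For each coordinate $j$, a mask $\mathcal K_j$ containing every detector that depends on $j$.
>
> **For** $t=1,\dots,T$:
>
> 1. Draw $u\in\{\pm1\}^d$ uniformly. Let $u_G$ equal $u$ on the group $G$ and zero elsewhere.
> 2. For each group $G$, query $\theta_t\pm\lambda u_G$. For $j\in G$, set
> $$g_{t,j}=\frac{u_j}{2\lambda N_D}\sum_{k\in\mathcal K_j}\Big[\widehat{DR}_k(\theta_t+\lambda u_G)-\widehat{DR}_k(\theta_t-\lambda u_G)\Big].$$
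> 3. Let $\theta_{t+1}$ be the Euclidean projection of $\theta_t-\eta g_t$ onto $Q$.
>
> **Output:** the iterates and their average $\bar\theta_T=T^{-1}\sum_{t\le T}\theta_t$.

*Plain SPSA* uses a single group and puts all detectors in every mask. Its performance is governed by

$$
B^2=d\Big(4\omega^2R^2+\frac1{8mN_D\lambda^2}\Big).
$$

**Theorem 2 (One-time drift).** *Suppose $C_t=C$ for all $t$, with calibrated point $\theta^*\in Q$. Plain SPSA with $\eta=D/(B\sqrt T)$ satisfies*

$$
\mathbb E\,C(\bar\theta_T)-C(\theta^*)\le\frac{DB}{\sqrt T}.
$$

*Thus $\lceil D^2B^2/\varepsilon^2\rceil$ epochs give expected excess rate at most $\varepsilon$.*

### C. Tracking a time-dependent control drift

For a fixed comparator sequence $v_1,\dots,v_T\in Q$, define

$$
\mathrm{DynReg}(T)=\sum_{t\le T}\big[C_t(\theta_t)-C_t(v_t)\big],\qquad P_T=\sum_{t<T}\|v_{t+1}-v_t\|.
$$

**Theorem 3 (Time-dependent drift).** *Plain SPSA with $\eta=\sqrt{D^2+2DP_T}/(B\sqrt T)$ satisfies*

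$$
\frac1T\,\mathbb E\,\mathrm{DynReg}(T)\le B\sqrt{\frac{D^2+2DP_T}{T}}\le 2B\sqrt{\frac{R^2+RP_T}{T}}.
$$

*The bound tends to zero when $P_T=o(T)$.*

The comparators lie in the set onto which the iterates are projected, as the proof in Ref. [1] also requires. A fixed optimum outside that set can force linear regret.

### D. Distance-independent calibration of local codes

Suppose each detector depends on at most $s$ coordinates and each coordinate affects at most $c$ detectors. Each coordinate then shares a detector with at most $c(s-1)$ others. Greedy coloring gives at most $c(s-1)+1$ groups such that no detector depends on two coordinates of the same group. *Locality-aware SPSA* uses these groups, and its mask $\mathcal K_j$ consists of exactly the detectors that depend on $j$.

**Theorem 4 (Local codes).** *Locality-aware SPSA makes at most $2(c(s-1)+1)$ queries per epoch. It satisfies Theorems 2 and 3 with $B^2$ replaced by*

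$$
B_{\rm loc}^2=4\omega^2R^2+\frac{s}{8mN_D\lambda^2}.
$$

The dimension $d$ no longer appears. For LDPC families with bounded $s$ and $c$, neither the query count nor the bound grows with the code distance at given $\omega$ and $R$. Remark 2 shows that the calibration time stays bounded even when every coordinate drifts by a constant amount.

The corresponding bounds in Ref. [1] have $2B^2$ in place of $B^2$, and $sc$ in place of $s$ in $B^2_{\rm loc}$.

## III. Discussion

The convexity argument uses little about the hardware. It needs only that detector flips come from smooth amplitudes that vanish at calibration. It needs no tracelessness assumption on the generators, and it allows dissipation and leakage in the same gate. Independent background noise is also harmless. If it flips detector $k$ with a fixed probability $b_k<1/2$, the rate becomes $b_k+(1-2b_k)DR_k$, which only rescales rows of $J$ by positive numbers.

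Two hypotheses were inherited from Ref. [1]. The first is that non-gauge degeneracies are accidental. Appendix C shows that this is automatic for analytic coherent errors in Clifford circuits if gauge orbits may be curved, but cannot be omitted for dissipation or leakage. The second is the quadratic truncation. Appendix C shows that the $O(\varepsilon^{-2})$ rate of Theorem 2 survives without it if the probe radius decreases with $T$.

## Appendix A: Error amplitudes and convexity

**Proof of Theorem 1.** (a) We first show that

$$
q_{ki}=\|a_{ki}\|^2. \tag{A1}
$$

Drop the gate index and write $E^{CC}_\alpha=\sum_Pe_{\alpha P}P$, where $e_{\alpha P}=\operatorname{Tr}(PE^{CC}_\alpha)/n$. Let $\rho$ be a computational input state and $S$ a uniformly random Pauli. Twirling by $S$ multiplies the term $P\rho P'$ by $+1$ or $-1$, according as $S$ commutes or anticommutes with $PP'$. For $P\ne P'$ the two signs are equally likely. Hence the error $P$ has probability $\sum_\alpha|e_{\alpha P}|^2$.

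The same sign count gives $\mathbb E_S\,S\rho S=I/n$. The leaked block of the output is therefore $\sum_\alpha E_\alpha^{LC}E_\alpha^{LC\dagger}/n$. Its trace against $O$ is $\sum_\alpha\|O^{1/2}E_\alpha^{LC}\|_F^2/n$. Adding the two contributions proves Eq. (A1).

At $x=0$ every Kraus operator is a multiple of the identity, so $a(0)=0$. Thus $a(x)=Jx+O(\|x\|^2)$ and $q_{ki}=O(\|x\|^2)$. Equation (1) now gives

$$
C(\theta^*+x)=\|a(x)\|^2+O(\|x\|^4)=\|Jx\|^2+O(\|x\|^3).
$$

Hence $\nabla C(\theta^*)=0$ and $H=2J^\top J$. Each row of $J$ involves only one gate, so $H$ is block diagonal.

(b) Let $\delta<2\mu$ be the maximum of $\|\nabla^2C-H\|$ on the closed ball. For $v\in W$, we have throughout the ball

$$
v^\top\nabla^2C\,v\ge(2\mu-\delta)\|v\|^2.
$$

This is strong convexity along $W$, and $\delta\le LR$ in the Lipschitz case. If $\ker H$ is gauge, then $C$ depends only on the component of $x$ in $W$. The stationary point $\theta^*$ is then the unique minimizer on the quotient.

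(c) For each nonzero block, take a largest minor that is not identically zero on $\Theta$. A real-analytic function on a connected open set either vanishes identically or has a zero set of Lebesgue measure zero [12]. So with probability one none of these finitely many minors vanishes, and every block has maximal rank. Then $H$ has maximal rank too. Under the last hypothesis this rank is $d-\dim Z$. Since $Z\subseteq\ker H$, we get $\ker H=Z$. ∎

## Appendix B: Control drift and optimization

### 1. The gradient estimator

Let $F_j=N_D^{-1}\sum_{k\in\mathcal K_j}DR_{t,k}$ be the masked loss. Detectors outside the mask do not depend on coordinate $j$, so $\partial_jF_j=\partial_jC_t$.

**Lemma 1 (Moments of the estimator).** *Condition on the history before epoch $t$. For $j$ in the group $G$, with derivatives taken at $\theta_t$,*

$$
\mathbb E\,g_{t,j}=\partial_jC_t,\qquad
\mathbb E\,g_{t,j}^2\le\sum_{l\in G}(\partial_lF_j)^2+\frac{|\mathcal K_j|}{8m\lambda^2N_D^2}.
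$$

*Proof.* Central differences of a quadratic are exact, so

$$
g_{t,j}=\sum_{l\in G}u_ju_l\,\partial_lF_j+\zeta_j,
$$

where the sampling error $\zeta_j$ has mean zero given $u$. The variables $u_ju_l$, $l\in G$, are orthonormal, and the one with $l=j$ is the constant $1$. The sum therefore has mean $\partial_jF_j$ and second moment $\sum_{l\in G}(\partial_lF_j)^2$. It is also orthogonal to $\zeta_j$. Given $u$, the variable $2\lambda N_D\zeta_j$ is a sum of $2|\mathcal K_j|$ independent centered errors, each of variance at most $1/(4m)$. ∎

### 2. The convergence guarantees

**Proof of Theorems 2–4.** Sum Lemma 1 over $j$ and use Eq. (3).

- For plain SPSA, $F_j=C_t$ and $|\mathcal K_j|=N_D$. Hence $\mathbb E\|g_t\|^2\le B^2$.
- For locality-aware SPSA, the coloring gives $\partial_lF_j=0$ for $l\in G\setminus\{j\}$. Counting coordinate–detector pairs gives $\sum_j|\mathcal K_j|\le sN_D$. Hence $\mathbb E\|g_t\|^2\le B_{\rm loc}^2$.

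Write $B$ for whichever bound applies, and put $v_{T+1}=v_T$. Projection onto $Q$ does not increase the distance to $v_t\in Q$, so

$$
2\eta\langle g_t,\theta_t-v_t\rangle\le\|\theta_t-v_t\|^2-\|\theta_{t+1}-v_t\|^2+\eta^2\|g_t\|^2.
$$

By Lemma 1 and convexity, the expectation of the left side is at least $2\eta\,\mathbb E[C_t(\theta_t)-C_t(v_t)]$. Distances in $Q$ are at most $D$, so

$$
\|\theta_{t+1}-v_t\|^2\ge\|\theta_{t+1}-v_{t+1}\|^2-2D\|v_{t+1}-v_t\|.
$$

The sum over $t$ now telescopes to

$$
\mathbb E\,\mathrm{DynReg}(T)\le\frac{D^2+2DP_T}{2\eta}+\frac{\eta TB^2}{2}.
$$

The stated step size gives Theorem 3. For Theorem 2, take $v_t=\theta^*$, so that $P_T=0$, and use $C(\bar\theta_T)\le T^{-1}\sum_tC(\theta_t)$. The same two conclusions with $B_{\rm loc}$ are Theorem 4. ∎

**Remark 1 (Correlated bits).** Independence was used only to bound $\mathbb E\zeta_j^2$. If detectors within a cycle are correlated, Cauchy–Schwarz gives the bound $|\mathcal K_j|^2/(8m\lambda^2N_D^2)$. This replaces $s$ by $sc$ in Theorem 4. For unbiased queries with arbitrary correlations, $|g_{t,j}|\le|\mathcal K_j|/(2\lambda N_D)$ gives the bound $|\mathcal K_j|^2/(4\lambda^2N_D^2)$. The dependence on $T$ is unchanged.

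**Remark 2 (Drift in every coordinate).** In the quadratic model, suppose $R\le\rho\sqrt d$ and $\|\nabla^2DR_k\|\le2h$, with constants $\rho$ and $h$. Discard coordinates that affect no detector, so that $d\le sN_D$. Each coordinate occurs in at most $c$ detector Hessians, so we may take $\omega=ch/N_D$. Then

$$
D^2B_{\rm loc}^2\le s^2\rho^2\Big(16c^2h^2\rho^2+\frac1{2m\lambda^2}\Big),
$$

which is independent of the code size.

## Appendix C: Additional discussion of the hypotheses

### 1. Gauge directions and accidental degeneracies

The informal Theorem 1 of Ref. [1] describes every flat direction as gauge or accidental. Its formal version assumes nondegeneracy, as does the last assertion of our Theorem 1(c). Some such assumption is necessary, as two examples with one qubit and one detector show. In both, $\mathcal F=\{X,Y\}$.

- *Dissipation.* The Kraus operators $\cos(x^2)I$ and $\sin(x^2)X$ give $C=\sin^2(x^2)$.
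- *Leakage.* The error $e^{-\mathrm ixG}$ with $G=|1\rangle\langle2|+|2\rangle\langle3|+\mathrm{h.c.}$ and $O=|3\rangle\langle3|$ gives $C=(1-\cos\sqrt2x)^2/8$.

In each case $H=0$ for every $\theta^*$, yet $C$ is not constant. For coherent errors this cannot happen.

**Proposition 1 (Generic flat directions of coherent errors).** *Let the errors be $V_i=U_i(\theta_i)U_i(\theta_i^*)^\dagger$, with $U_i$ unitary and analytic and no leakage. Suppose that $\mathcal F_{ki}$ consists of the Paulis anticommuting with a fixed Pauli $S_{ki}$, as in a Clifford circuit. Then almost every $\theta^*\in\Theta$ has a neighborhood foliated by manifolds on which $C$ is constant. The leaf through $\theta^*$ has tangent space $\ker H$, and $\theta^*+W$ is a local cross-section on which $C$ is strongly convex.*

*Proof.* Drop the indices and write $V=\sum_Pe_PP$. Then $SV-VS=2\sum_{P\in\mathcal F}e_PSP$, so

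$$
4nq=\|SV-VS\|_F^2=\big\|U(\theta)^\dagger SU(\theta)-U(\theta^*)^\dagger SU(\theta^*)\big\|_F^2.
$$

Stack the matrices $U_i^\dagger S_{ki}U_i/(2\sqrt{n_iN_D})$ into a real vector $\Phi(\theta)$. This map does not involve $\theta^*$. The objective depends on $\theta$ only through $\Phi(\theta)$, and $H=2\Phi'(\theta^*)^\top\Phi'(\theta^*)$ as in Appendix A.

By Theorem 1(c), $\Phi'$ has maximal rank at almost every $\theta^*$, and hence constant rank nearby. The rank theorem states that a smooth map of constant rank is a linear projection in suitable local coordinates [13]. The level sets of $\Phi$ are thus the required leaves. The space $W$ is complementary to $\ker\Phi'(\theta^*)=\ker H$, and Theorem 1(b) gives strong convexity along it. ∎

### 2. One-time drift without the quadratic truncation

**Proposition 2 (Untruncated objective).** *Let $C$ be three times continuously differentiable on the ball $\|x\|\le R$, with $\nabla C(\theta^*)=0$ and $\nabla^2C\succeq\kappa I\succ0$ there. Suppose $\theta^*\in Q$ and all probes lie in this ball. Plain SPSA with $\lambda=T^{-1/8}$ and $\eta=T^{-3/4}$ satisfies*

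$$
\mathbb E\,C(\bar\theta_T)-C(\theta^*)=O(T^{-1/2}),
$$

*with a constant depending on $C$, $R$ and $d$.*

*Proof.* By Taylor's theorem, the conditional bias of $g_t$ has norm at most some $\beta=O(\lambda^2)$. Empirical rates lie in $[0,1]$, so $\|g_t\|^2\le d/(4\lambda^2)$. Put $e_t=\mathbb E\|\theta_t-\theta^*\|^2$. The projection inequality and $\langle\nabla C(\theta^*+x),x\rangle\ge\kappa\|x\|^2$ give

$$
e_{t+1}\le(1-2\eta\kappa)e_t+2\eta\beta\sqrt{e_t}+\frac{\eta^2d}{4\lambda^2}
\le(1-\eta\kappa)e_t+\frac{\eta\beta^2}{\kappa}+\frac{\eta^2d}{4\lambda^2}.
$$

For large $T$ we have $\eta\kappa\le1$. Iterating and taking square roots yields

$$
\sqrt{e_t}\le(1-\eta\kappa/2)^{t-1}R+O(\lambda^2+\sqrt\eta/\lambda).
$$

By Minkowski's inequality,

$$
\big(\mathbb E\|\bar\theta_T-\theta^*\|^2\big)^{1/2}\le\frac{2R}{\eta\kappa T}+O(\lambda^2+\sqrt\eta/\lambda)=O(T^{-1/4}).
$$

The claim follows because $C(\theta)-C(\theta^*)=O(\|\theta-\theta^*\|^2)$ on the ball. ∎
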